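# On the Working Set Size and the Convergence Rate of the Decomposition Method for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lin proved that the limit points of the SVM$^{\text{light}}$ decomposition method are optimal if all principal submatrices of the kernel matrix of order at most $q$, the working set size, are positive definite. His theorem gives no rate and does not say what is gained by enlarging $q$. We determine the worst-case number of iterations as a function of $q$. For $l$ training vectors, any positive semidefinite kernel, and any even $q$, the unmodified method reaches tolerance $\tau$ in $O(\rho l(CD^2/\tau+\ln l))$ iterations. Here $\rho=\min\{l/\sqrt q,\ l^2/q^2\}$, $C$ is the penalty parameter, and $D$ is the diameter of the data in feature space. For $q\le l/260$ and large $C$, we construct runs that attain this bound up to an absolute constant. Thus the worst-case speedup is of order $\sqrt q$ up to $q=l^{2/3}$ and grows quadratically in $q$ afterwards.**

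***Index Terms*—Decomposition methods, iteration complexity, support vector machines (SVMs), working set size.**

## I. Introduction

Let $\phi_1,\ldots,\phi_l$ be the feature vectors of a training set with labels $y_i\in\{1,-1\}$, where both labels occur. Training a support vector machine (SVM) amounts to solving

$$\begin{aligned}\min\quad& f(\alpha)\equiv\tfrac12\alpha^TQ\alpha-e^T\alpha\\ &0\le\alpha_i\le C,\qquad i=1,\ldots,l\\ &y^T\alpha=0\end{aligned}\tag{1}$$

where $C>0$, $e=(1,\ldots,1)^T$, and $Q_{ij}=y_iy_j\langle\phi_i,\phi_j\rangle$. We write $f^*$ for the optimal value. Throughout, $D>0$ is any number such that $\|\phi_i-\phi_j\|\le D$ for all $i,j$. For the RBF kernel one may take $D=\sqrt2$.

Since $Q$ is usually too large to store, decomposition methods change only a few variables at a time.

*Algorithm I.1—Decomposition Method:*

1) Fix an even number $q$ with $2\le q\le l$ and a feasible point $\alpha^0$. Let $k=0$.
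2) Stop if $\alpha^k$ solves (1). Otherwise choose a working set $B$ of at most $q$ indexes.
3) Let $\alpha^{k+1}$ be any minimizer of $f$ among the feasible points that agree with $\alpha^k$ outside $B$. Increase $k$ by one and return to Step 2).

We study the choice of $B$ made by Joachims' SVM$^{\text{light}}$ [3], in the form analyzed by Lin [7]. Define

$$\beta_i\equiv\begin{cases}\alpha_i,&y_i=1\\ C-\alpha_i,&y_i=-1\end{cases}\qquad\text{and}\qquad g_i\equiv y_i\nabla f(\alpha)_i .$$

The constraints say that $0\le\beta_i\le C$ and that $\sum_i\beta_i$ is fixed. The number $g_i$ is the derivative of $f$ with respect to $\beta_i$, and we call it the *level* of $i$. Following [7], an index $i$ is a *top candidate* if $\beta_i>0$ and a *bottom candidate* if $\beta_i<C$. It is *free* if it is both.

*Algorithm I.2—Working Set Selection of SVM$^{\text{light}}$:*

1) List the indexes by nonincreasing level at $\alpha^k$, breaking ties in any way.
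2) Let $i_1,i_2,\ldots$ be the top candidates as met from the head of the list, and $j_1,j_2,\ldots$ the bottom candidates as met from its tail. Let $r$ be the largest integer not exceeding $q/2$ such that $i_r$ and $j_r$ exist and $i_r$ strictly precedes $j_r$.
3) Return $B=B^+\cup B^-$, where $B^+=\{i_1,\ldots,i_r\}$ and $B^-=\{j_1,\ldots,j_r\}$.

The violation of the Karush–Kuhn–Tucker (KKT) condition is measured by

$$G\equiv M-m,\qquad M\equiv\max_{\beta_i>0}g_i,\qquad m\equiv\min_{\beta_i<C}g_i .$$

A feasible point is optimal if and only if $G\le0$. Implementations stop when $G$ is below a tolerance $\tau$.

The main theorem of [7] (Theorem IV.5 there) states that every limit point of $\{\alpha^k\}$ solves (1), provided that all principal submatrices of $Q$ of order at most $q$ are positive definite. For $q=2$, this assumption is not needed for finite termination [5] or for asymptotic convergence [9]. For larger $q$, Palagi and Sciandrone [13] avoid it by adding a proximal term to the subproblem, and Takahashi and Nishi [15] prove finite termination under relaxed optimality conditions. Local linear convergence holds for nondegenerate problems with positive definite $Q$ [8].

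Polynomial iteration bounds were obtained by Hush and Scovel [2] and by List and Simon [10], but for a different, "rate certifying" selection. The work closest to ours is another paper of List and Simon [11]. It gives $O(1/\epsilon)$ bounds, and $O(\log(1/\epsilon))$ bounds in the strictly convex case, for steepest-descent line search. This covers Algorithm I.2 with $q=2$. The global rates of [16] and [1] concern cyclic methods for the SVM dual without the equality constraint. We know of no earlier result that shows how the worst case of Algorithms I.1 and I.2 depends on $q$.

We prove that this dependence is given by

$$\rho\equiv\min\left\{\frac{l}{\sqrt q},\ \frac{l^2}{q^2}\right\}.\tag{2}$$

With no assumption on $Q$ beyond positive semidefiniteness, every run reaches $G\le\tau$ within

$$O\!\left(\rho\,l\left(\frac{CD^2}{\tau}+\ln l\right)\right)\tag{3}$$

iterations, where the constant is absolute (Theorem IV.6). Conversely, whenever $q\le l/260$ and $C$ exceeds a constant multiple of $l^2$, some run with $D=20$ needs $\Omega(\rho lC)$ iterations to reach $G\le2$ (Theorem V.1).

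There are two obstacles to such a result.

1) A selected variable may be arbitrarily close to its bound, so a single iteration may achieve almost nothing; see [7] and [14]. Lin's counting argument overcomes this as long as the levels are nearly constant.
2) For $q>2$, selected variables with almost equal levels can trade value among themselves. This changes the levels while hardly decreasing $f$, and so it can restart the count again and again. The factor (2) measures how often this can happen.

Section II records two properties of the selection, and Section III outlines the proofs. The upper bound is proved in Section IV and the lower bound in Section V. Section VI treats other objective functions, and Section VII concludes.

## II. Properties of the Working Set Selection

If $\alpha^k$ is not optimal, then $G>0$, so $r\ge1$. The sets $B^+$ and $B^-$ are disjoint and have the same size. The upper bound uses only the following further facts about them.

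*Lemma II.1:*

a) A top candidate outside $B$ has level at most that of every index in $B^+$. A bottom candidate outside $B$ has level at least that of every index in $B^-$.

b) If $r<q/2$, at most one free index lies outside $B$.

*Proof:* Part a) follows from the order of selection. For b), suppose that $i$ and $j$ are free indexes outside $B$ and that $i$ precedes $j$. Then $i_{r+1}$ exists and is not after $i$, while $j_{r+1}$ exists and is not before $j$. This contradicts the maximality of $r$. ■

We also need the standard relation between $G$ and the objective value.

*Lemma II.2:* Every feasible $\alpha$ satisfies $f(\alpha)-f^*\le\frac{lC}{2}\max\{G,0\}$.

*Proof:* Let $\beta^*$ correspond to an optimal solution. By convexity, $f(\alpha)-f^*\le\sum_ig_i(\beta_i-\beta_i^*)$. We have $g_i\le M$ when $\beta_i>\beta_i^*$, and $g_i\ge m$ when $\beta_i<\beta_i^*$. The positive and negative parts of $\beta-\beta^*$ have the same sum, which is at most $lC/2$. ■

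## III. Outline of the Proofs

Consider a stretch of iterations in which $G\ge\delta$. Cut it into *windows*, in each of which the levels move by a small fraction of $\delta$. A quantitative form of the counting process of [7] shows that a window has $O(l/q)$ iterations, apart from some that are paid for by the decrease of $f$ (Lemma IV.3). It remains to bound the number of windows, that is, the total movement of the levels.

The main new step is Lemma IV.4. It shows that an iteration which moves the levels cheaply must reduce the number of free variables. Only an iteration with a large decrease of $f$ can raise that number, and it does so by at most $q$. Suppose that the total decrease of $f$ is worth $E$ such large iterations. Then there are $O(qE)$ cheap movements, and the Cauchy–Schwarz inequality gives $O(\sqrt q\,E)$ windows. This yields the first term of (2). Bounding the number of cheap movements by the total number of iterations yields the second.

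Counting variables that are away from their bounds is familiar from the analysis of drop steps in Frank–Wolfe methods [6] and of truncated steps in greedy coordinate descent [4]. There it bounds the number of unproductive iterations. Here it bounds the movement of the gradient.

For the lower bound we make these estimates tight at the same time. Two coordinates of the weight vector travel around a square about $\min\{\sqrt q,\,l/q\}$ times. Each side takes about $l/q$ iterations, because half of the working set is occupied by variables very close to a bound. A few large iterations then restore the lost free variables, and the process repeats. Each period decreases $f$ by only a constant.

## IV. Convergence Proofs

Let $w\equiv\sum_iy_i\alpha_i\phi_i$, so that

$$f=\tfrac12\|w\|^2-e^T\alpha,\qquad g_i=\langle\phi_i,w\rangle-y_i .$$

Because $y^T\alpha=0$, subtracting $\phi_1$ from all feature vectors leaves $w$ and $f$ unchanged on the feasible set. It shifts all levels at a given point by the same amount, so it does not affect the algorithm or $G$. In this section we may therefore assume that $\|\phi_i\|\le D$.

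A superscript $k$ denotes a value at $\alpha^k$. Define

$$d_k\equiv f(\alpha^k)-f(\alpha^{k+1}),\qquad v_k\equiv\max_i|g_i^{k+1}-g_i^k|,\qquad \mu_k\equiv\tfrac12\|\beta^{k+1}-\beta^k\|_1 .$$

By the KKT condition, a feasible point of the $k$th subproblem is optimal for it if and only if there is a number $b^k$ such that, for all $i\in B$,

$$g_i^{k+1}>b^k\ \Rightarrow\ \beta_i^{k+1}=0,\qquad g_i^{k+1}<b^k\ \Rightarrow\ \beta_i^{k+1}=C.\tag{4}$$

Below, "by symmetry" refers to the substitution $(\beta,g,b)\to(Ce-\beta,-g,-b)$, which interchanges top and bottom.

*Lemma IV.1:* We have $v_k\le D^2\mu_k$ and

$$d_k\ge\sum_{i\in B}|g_i^{k+1}-b^k|\,|\beta_i^k-\beta_i^{k+1}|+\frac{v_k^2}{2D^2}.\tag{5}$$

*Proof:* The vector $w^{k+1}-w^k=\sum_i(\beta_i^{k+1}-\beta_i^k)\phi_i$ is $\mu_k$ times a difference of two convex combinations of the $\phi_i$. Hence $v_k\le D\|w^{k+1}-w^k\|\le D^2\mu_k$. Expanding $f$ at $\alpha^{k+1}$ and using that $\sum_i\beta_i$ is fixed gives

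$$d_k=\sum_{i\in B}(g_i^{k+1}-b^k)(\beta_i^k-\beta_i^{k+1})+\tfrac12\|w^{k+1}-w^k\|^2 .$$

By (4), each term of the sum is nonnegative, and (5) follows. ■

*Lemma IV.2:*

a) $M^{k+1}\le M^k+v_k$ and $m^{k+1}\ge m^k-v_k$.

b) If $b^k<M^{k+1}$, then $g_i^k\ge M^{k+1}-v_k$ for all $i\in B^+$. If $b^k>m^{k+1}$, then $g_i^k\le m^{k+1}+v_k$ for all $i\in B^-$.

*Proof:* By symmetry it suffices to treat $M$. Choose $j$ with $\beta_j^{k+1}>0$ and $g_j^{k+1}=M^{k+1}$.

If $\beta_j^k>0$, then a) is immediate. Otherwise $\beta_j$ has increased, so $j\in B$, and $\beta_i$ has decreased for some $i\in B$. Then $\beta_i^k>0$ and $\beta_i^{k+1}<C$. By (4), $g_j^{k+1}\le b^k\le g_i^{k+1}\le M^k+v_k$.

If $b^k<M^{k+1}$, then (4) shows that $j\notin B$. Thus $j$ was an unselected top candidate at $\alpha^k$. By Lemma II.1a), every $i\in B^+$ has $g_i^k\ge g_j^k\ge M^{k+1}-v_k$. ■

The next lemma bounds the length of a window.

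*Lemma IV.3:* Let $k_0<k_1$ and $\delta>0$. Suppose that $G^{k_1}\ge\delta$ and $\sum_{k=k_0}^{k_1-1}v_k\le\delta/8$. With $d\equiv f(\alpha^{k_0})-f(\alpha^{k_1})$,

$$k_1-k_0\le\min\left\{l,\ \frac{2l}{q}+4+\frac{16d}{\delta C}\right\}.$$

*Proof:* Define

$$\bar b\equiv\tfrac12(M^{k_1}+m^{k_1}),\qquad I_1\equiv\{i\mid g_i^{k_1}>\bar b\},\qquad I_2\equiv\{i\mid g_i^{k_1}\le\bar b\}.$$

No level varies by more than $\delta/8$ between $k_0$ and $k_1$. For $k_0\le k<k_1$, Lemma IV.2a) gives $M^{k+1}-v_k\ge\bar b+3\delta/8$ and $m^{k+1}+v_k\le\bar b-3\delta/8$. Lemma IV.2b) then has two consequences.

1) If $b^k\le\bar b+\delta/4$, the levels of the indexes in $B^+$ are at least $\bar b+\delta/4$ throughout the window. In particular, $B^+\subset I_1$.
2) If $b^k\ge\bar b-\delta/4$, the levels of the indexes in $B^-$ are at most $\bar b-\delta/4$ throughout the window. In particular, $B^-\subset I_2$.

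Call iteration $k$ *low* if $b^k\le\bar b$ and *high* otherwise. We claim that in a low iteration

$$g_i^{k+1}-b^k\ge\delta/8\quad\text{and}\quad\beta_i^{k+1}=0\qquad\text{for all }i\in B\cap I_1.\tag{6}$$

If $b^k<\bar b-\delta/4$, the inequality holds because $g_i^{k+1}\ge\bar b-\delta/8$ on $I_1$. Otherwise 1) and 2) give $B\cap I_1=B^+$, and the inequality follows from 1). Then (4) gives $\beta_i^{k+1}=0$. In the same way, in a high iteration every $i\in B\cap I_2$ has $b^k-g_i^{k+1}\ge\delta/8$ and $\beta_i^{k+1}=C$.

Call $i$ *settled* if $i\in I_1$ and $\beta_i=0$, or if $i\in I_2$ and $\beta_i=C$. A low iteration newly settles the $r$ indexes of $B^+$. By (6), it unsettles no index of $I_1$. A settled index of $I_2$ is not selected in it, since such an index is not a bottom candidate and $B^+\subset I_1$. High iterations are symmetric. Hence settled indexes stay settled, and $k_1-k_0\le l$.

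For the second bound we must allow for iterations with $r<q/2$. Let $S^k\equiv\sum_{i\in I_1}\beta_i^k$. By (5), (6), and the analogue of (6) for high iterations,

$$0\le S^k-S^{k+1}\le8d_k/\delta.\tag{7}$$

There are at most $2|I_1|/q$ low iterations with $r=q/2$. Consider the first low iteration with $r<q/2$, if there is one. Just after it, $I_1$ contains at most one free index, by (6) and Lemma II.1b). If $U$ indexes of $I_1$ are unsettled at that time, then $S\ge(U-1)C$. If $J$ more low iterations follow, then $S^{k_1}\le(U-J)C$. So (7) gives $J\le1+8d/(\delta C)$.

The number of low iterations is thus at most $2|I_1|/q+2+8d/(\delta C)$. Adding the symmetric bound for high iterations completes the proof. ■

We now control the movement of the levels. Let $F^k$ be the number of free indexes at $\alpha^k$.

*Lemma IV.4:* Suppose that $G^{k+1}\ge\delta>0$, and let $\zeta\equiv\min\{\delta^2/D^2,\ \delta C\}$. At least one of the following holds:

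a) $d_k\ge\zeta/128$;

b) $F^{k+1}\le F^k-1$;

c) $F^{k+1}\le F^k$ and $v_k\le4D^2d_k/\delta$.

*Proof:* Assume that a) fails. Then (5) gives $v_k\le\delta/8$. By symmetry we may assume that $b^k\le M^{k+1}-\delta/2$. By Lemma IV.2b), every $i\in B^+$ satisfies

$$g_i^{k+1}\ge M^{k+1}-2v_k\ge b^k+\delta/4 .$$

Hence $\beta_i^{k+1}=0$ on $B^+$, and (5) gives

$$\sum_{i\in B^+}\beta_i^k\le\frac{4d_k}{\delta}<C.\tag{8}$$

So all $r$ indexes of $B^+$ are free before the iteration, and none is free after it. At most $r$ indexes of $B^-$ become free, so $F^{k+1}\le F^k$.

If some index of $B^-$ was already free, then b) holds. Otherwise $\beta_i^k=0$ on $B^-$, and only the variables in $B^+$ can decrease. Then $\mu_k=\sum_{i\in B^+}\beta_i^k$, and c) follows from (8) and $v_k\le D^2\mu_k$. ■

*Lemma IV.5:* Suppose that $G^k\ge\delta>0$ for $k_0<k\le k_1$, and that $d\equiv f(\alpha^{k_0})-f(\alpha^{k_1})\le lC\delta$. Then

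$$k_1-k_0\le7000\,\rho E,\qquad\text{where }E\equiv l\max\{1,\ CD^2/\delta\}.$$

*Proof:* Write $K\equiv k_1-k_0$ and $V\equiv\sum_{k=k_0}^{k_1-1}v_k$. Note that $d\le E\zeta$ and $l\le E$.

Assign to each iteration a case of Lemma IV.4 that it satisfies. At most $128E$ iterations are of type a), and each raises $F$ by at most $q$. No other iteration raises $F$, so at most $l+128qE$ are of type b). The number $J$ of iterations of type a) or b) therefore satisfies

$$J\le\min\{K,\ 200qE\}.\tag{9}$$

For these iterations use $v_k\le D\sqrt{2d_k}$, which follows from (5), together with the Cauchy–Schwarz inequality. For the others use c). This gives

$$\frac V\delta\le\frac{D\sqrt{2Jd}}{\delta}+\frac{4D^2d}{\delta^2}\le\sqrt{2JE}+4E .$$

Cut the iterations into consecutive blocks, closing a block as soon as its sum of $v_k$ exceeds $\delta/8$. There are at most $1+8V/\delta$ blocks. After its last iteration is removed, each block is empty or satisfies the hypotheses of Lemma IV.3. Since $q\le l\le E$,

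$$K\le\left(1+\frac{8V}{\delta}\right)\left(\frac{2l}{q}+5\right)+\frac{16d}{\delta C}\le\frac lq\left(80\sqrt{JE}+247E\right).\tag{10}$$

Substituting $J\le200qE$ from (9) gives $K\le1400\,El/\sqrt q$. Next write $K=x^2El^2/q^2$ with $x\ge0$. Substituting $J\le K$ in (10) gives $x^2\le80x+247$. Hence $x<83$ and $K\le7000\,El^2/q^2$. ■

We can now prove the main theorem.

*Theorem IV.6:* There is an absolute constant $c$ such that the following hold for every instance of (1), every even $q\le l$, and every run of Algorithms I.1 and I.2.

a) For each $\tau>0$, we have $G^k\le\tau$ for some
$$k\le c\,\rho\,l\left(\frac{CD^2}{\tau}+\ln l\right).$$

b) For each $\epsilon>0$, we have $f(\alpha^k)-f^*\le\epsilon$ at every iterate with
$$k\ge c\,\rho\,l\left(\frac{lC^2D^2}{\epsilon}+\ln l\right).$$

In particular, either the algorithm stops at an optimal solution, or all limit points of $\{\alpha^k\}$ are optimal.

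*Proof:* Let $k(\delta)$ be the first $k$ with $G^k<\delta$, or $\infty$ if there is none. The algorithm does not stop before $k(\delta)$.

Since $v_k\le D^2\mu_k\le lCD^2/2$, the sum of $v_k$ over the first $l+1$ iterations is at most $l^2CD^2$. The first bound of Lemma IV.3 therefore shows that

$$k(\delta)\le l+1\qquad\text{for }\delta\ge8l^2CD^2.\tag{11}$$

Suppose that $k_0=k(2\delta)$ is finite. By Lemma II.2, $f(\alpha^{k_0})-f^*\le lC\delta$. So Lemma IV.5 applies to every $k_1$ with $k_0<k_1<k(\delta)$, and

$$k(\delta)\le k(2\delta)+1+7000\,\rho\,l\max\{1,\ CD^2/\delta\}.\tag{12}$$

Sum (12) over those $\delta=\tau,2\tau,4\tau,\ldots$ that are below $8l^2CD^2$. The maxima with $\delta<CD^2$ add up to at most $2CD^2/\tau$. There are at most $1+\log_2(8l^2)$ other terms. With (11) and $\rho\ge1$, this proves a).

Part b) follows from a) with $\tau=2\epsilon/(lC)$, Lemma II.2, and the monotonicity of $f(\alpha^k)$. The last assertion follows by continuity. ■

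## V. A Matching Lower Bound

*Theorem V.1:* There are absolute constants $c_1,c_2>0$ with the following property. Let $q$ be even, $l\ge260q$, and $C\ge c_1l^2$. Then there are an instance of (1) with $\|\phi_i\|\le10$, a feasible $\alpha^0$, and a run of Algorithms I.1 and I.2 such that

$$G^k>2\quad\text{and}\quad f(\alpha^k)-f^*\ge c_2lC\qquad\text{for all }k\le c_2\,\rho\,lC .$$

Taking $D=20$, $\tau=2$, and $\epsilon=c_2lC/2$ shows that both parts of Theorem IV.6 are attained up to a constant factor.

We first describe a closed path for $w$, then the training set, and finally a run that follows the path. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Let

$$p\equiv q/2,\qquad T\equiv\lfloor l/(130p)\rfloor\ge4 .$$

The case $p<24$ is simpler and is treated at the end. For $p\ge24$, put

$$n\equiv\min\{\lfloor\sqrt{p/6}\rfloor,\lfloor T/2\rfloor\},\quad h\equiv1/n,\quad N\equiv4n(2n-1),\quad L\equiv3n(2n-1).$$

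Then $n\ge2$, $L\le p-1$, $N\le\min\{8n^2,4p/3\}$, $Tn^2\le l$, and $nT=\Omega(\rho)$.

### A. The Path

Write $w=(u,z,\pi)\in R^2\times R\times R^N$. Let $a_0=(1,0)$, $a_1=(0,1)$, and $a_{s+2}=-a_s$. We identify $a_s$ with $(a_s,0,0)$. The path starts at

$$w^0\equiv(u^0,z_0,-he),\qquad u^0\equiv a_0-(1-h)a_1,\qquad z_0\equiv9 .$$

It begins with $4n$ *sides*, numbered $s=0,\ldots,4n-1$, of $T$ moves each. The first $T-2n+1$ moves of side $s$ are *plain* and add $-(h/T)a_s$ to $w$. The last $2n-1$ moves are *turning* moves. Number all turning moves by $t=1,\ldots,N$. If turning move $t$ is on side $s$, it adds

$$-\frac hTa_s+\sigma_t,\qquad\sigma_t\equiv(ha_{s+1},\ z_t-z_{t-1},\ 2he_t),\tag{13}$$

where $e_t$ is the $t$th unit vector of $R^N$ and $z_t$ is chosen below. Thus side $s$ takes $u$ from $a_s-(1-h)a_{s+1}$ to $a_{s+1}-(1-h)a_{s+2}$.

*Lemma V.2:* The numbers $z_t$ can be chosen in $[5,10]$, with $|z_t-z_{t-1}|\le h$, so that $\langle\sigma_t,w\rangle=0$ at the end of turning move $t$.

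*Proof:* The required equation is

$$z_t(z_t-z_{t-1})=-\gamma_t,\qquad\gamma_t\equiv h\langle a_{s+1},u\rangle+2h^2,$$

where $u$ is taken at the end of the move. On each side, $\langle a_{s+1},u\rangle$ runs through $-1+2h,-1+3h,\ldots,1$. Hence $|\gamma_t|\le2h\le1$. Along a side the $\gamma_t$ increase, their sum is $6h-3h^2$, and the negative ones sum to at least $-1/2$. Therefore $-1/2\le\gamma_1+\cdots+\gamma_t\le24$ for all $t$.

Suppose that $z_0,\ldots,z_{t-1}$ have the stated properties, and let $z_t$ be the larger root of the equation. It is real and at least $5/2$, so $|z_t-z_{t-1}|=|\gamma_t|/z_t\le h$. Summing the identities $z_j^2-z_{j-1}^2=-2\gamma_j-(z_j-z_{j-1})^2$ gives $81-48-8\le z_t^2\le82$. ■

After the last side, $w=(u^0,z_N,he)$. Two *centering* moves now set the first and then the second coordinate of $u$ to zero. A *final* move adds $-\xi$, where $\xi\equiv(u^0,z_0+z_N,0)$, and ends at $-w^0$. This completes the *first half* of the path. The *second half* is its negative and returns to $w^0$. The two halves form a *period*.

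Let $\omega\equiv\langle\xi,w^0\rangle$. At all points of the path,

$$\|w\|^2\le110,\qquad|\langle\sigma_t,w\rangle|\le13,\qquad|\langle\xi,w\rangle|\le2\omega,\qquad127\le\omega\le173.\tag{14}$$

Let $W$ be the set of starting points of the moves in the first half. We say that $a_s$ *leads* at $w$ if $u\ne0$ and $\langle a_s,u\rangle=\|u\|_\infty$. The leading direction is $a_s$ at the start of every move of side $s$. It is $a_0$ and then $a_3$ at the starts of the two centering moves. At all these points $\|u\|_\infty\ge1/2$, and the absolute values of the two coordinates of $u$ differ by at least $h/T$.

The next lemma will ensure that the variables responsible for $\sigma_t$ need to be selected only in turning move $t$.

*Lemma V.3:* Let turning move $t$ be on side $s$. There is a vector $\nu_t$, with $\|\nu_t\|=O(Tn^3)$ and $|\langle\nu_t,w\rangle|=O(Tn)$ on $W$, such that:

a) $\langle\nu_t,w\rangle$ equals $-13$ at the start of this move and $0$ at its end;

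b) at every other $w\in W$, we have $\langle\nu_t,w\rangle\ge13$ if $a_s$ leads, and $\langle\nu_t,w\rangle\le-13$ if $-a_s$ leads.

*Proof:* Let $W_j$ consist of the points of $W$ reached after exactly $j$ turning moves. They share one value $P_j$ of $(z,\pi)$, and

$$P_0+P_N=(z_0+z_N,0),\qquad P_j-P_{j-1}=(z_j-z_{j-1},2he_j).$$

Hence for any $\lambda\in R^2$ and any numbers $\kappa_0,\ldots,\kappa_N$ there is a vector $\nu_t$ with

$$\langle\nu_t,w\rangle=\langle\lambda,u\rangle+\kappa_j\qquad\text{on }W_j .$$

Its $u$-component is $\lambda$, its $z$-component is $\bar\kappa\equiv(\kappa_0+\kappa_N)/(z_0+z_N)$, and its $j$th $\pi$-component is $(\kappa_j-\kappa_{j-1}-\bar\kappa(z_j-z_{j-1}))/(2h)$. The size bounds follow once $\lambda$ and all $\kappa_j$ are $O(Tn)$.

The set $W_j$ is a single point unless $j=N$ or turning move $j+1$ is the first on its side. Opposite directions never lead within the same $W_j$. So for $j\notin\{t-1,t\}$, one of the two choices $\kappa_j=\pm(13+2\|\lambda\|)$ gives b) on $W_j$. Choose $\kappa_{t-1}$ and $\kappa_t$ to satisfy a). It remains to choose $\lambda$ so that b) holds at the other points of $W_{t-1}\cup W_t$.

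Case 1) Move $t$ is the first turning move on its side. Then $W_t$ is a single point. Take $\lambda=26Tn\,a_s$. Each plain move lowers $\langle\lambda,u\rangle$ by $26$, so $\langle\nu_t,w\rangle\ge13$ at the earlier points of $W_{t-1}$.

Case 2) $t=N$. Then $W_{t-1}$ is a single point and $a_s=a_3$. Take $\lambda=-13a_0$. After the first centering move $\langle\nu_t,w\rangle=13$, and after the second no direction leads.

Case 3) Otherwise take $\lambda=0$. Here $W_{t-1}$ is a single point, and either $W_t$ is a single point or $a_{s+1}$ leads throughout $W_t$. ■

### B. The Training Set

Let $\eta\equiv c_3/(Tn)^2$, where the absolute constant $c_3>0$ is so small that

$$\eta\|\nu_t\pm\sigma_t\|\le1,\qquad\eta|\langle\nu_t\pm\sigma_t,w\rangle|\le h/T\quad\text{on }W.\tag{15}$$

Let $\theta\equiv h/(16pT)$. The *inner* indexes all have label $1$ and are of three kinds.

- There are four groups $A_s$, with $s$ taken modulo $4$. Group $A_s$ has $4(T+2)p+1$ indexes, each with vector $8a_s$. One of them, the *reservoir*, starts at $\alpha_i=C/2$. The others start in four classes of $(T+2)p$ indexes each: *empty* ($\alpha_i=0$), *nearly empty* ($\alpha_i=\theta$), *nearly full* ($\alpha_i=C-\theta$), and *full* ($\alpha_i=C$).
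- For each turning move $t$, on side $s$, there are two indexes $t^+$ and $t^-$ with vectors $-8a_s+\eta(\nu_t\pm\sigma_t)$. They start at $\alpha_{t^+}=1/(2\eta)$ and $\alpha_{t^-}=1/\eta$. Exchanging these two values adds $\sigma_t$ to $w$.
- One *anchor* has $\alpha_i=C$ and vector $\chi\equiv C^{-1}\big(w^0-\sum_{t,\pm}\alpha^0_{t^\pm}\phi_{t^\pm}\big)$.

The sum in the definition of $\chi$ has norm $O(N/\eta)=O(T^2n^4)=O(l^2)$. So if $c_1$ is large enough, then

$$\|\chi\|\le1/11,\qquad C>1/\eta,\qquad C>2\omega.\tag{16}$$

There are $16(T+2)p+2N+5\le26Tp\le l/5$ inner indexes. Let $X$ be the sum of their initial values.

The remaining indexes are *outer*. Divide them into four groups of at least $\lfloor l/5\rfloor$ indexes each, one group for each combination of a label $\pm1$ and a vector $\pm\xi/\omega$. The groups with label $1$ start at zero. In each group with label $-1$, a total of $X/2$ is spread evenly, so that each value is at most $C/2$. The point $\alpha^0$ so defined is feasible. Contributions of opposite groups cancel, so $\sum_iy_i\alpha_i^0\phi_i=w^0$.

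Finally, append one more coordinate, equal to $X^{-1/2}$ for inner vectors and $0$ for outer ones. All vectors then have norm at most $10$. In our run the sum of the inner variables is always $X$. Hence the new coordinate of the weight vector is constant, and it adds $1$ to every inner level. Keeping the symbols $\phi_i$ and $w$ for the vectors without this coordinate, we have

$$g_i=\langle\phi_i,w\rangle\ \text{ for inner }i,\qquad g_i=\langle\phi_i,w\rangle-y_i\ \text{ for outer }i.\tag{17}$$

At the start of a move, define $\Gamma\equiv8\|u\|_\infty$ if $u\ne0$, and $\Gamma\equiv1+|\langle\xi,w\rangle|/\omega$ if $u=0$.

*Lemma V.4:* At the start of every move, $\Gamma>1$ and all levels lie in $[-\Gamma,\Gamma]$, with one exception. At the start of turning move $t$, the levels of $t^\pm$ are at most $-\Gamma$ in the first half and at least $\Gamma$ in the second. If this move is on side $s$, then at its end $t^\pm$ have the same level as $A_{s+2}$.

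*Proof:* Replacing $w$ by $-w$ negates the inner levels and preserves the set of outer levels. So it suffices to consider the first half.

Suppose that $u\ne0$. Then $\Gamma\ge4$, and the levels of the groups $A_s$ lie in $[-\Gamma,\Gamma]$. By (14), (16), and (17), outer levels have absolute value at most $3$, and the level of the anchor has absolute value at most $1$.

The level of $t^\pm$ is that of $A_{s+2}$ plus the correction $\eta\langle\nu_t\pm\sigma_t,w\rangle$, which is at most $h/T$ in absolute value by (15). By Lemmas V.2 and V.3a) and by (14), the correction is nonpositive at the start of turning move $t$ and zero at its end. At any other point there are three possibilities.

1) If $a_s$ leads, then $A_{s+2}$ has level $-\Gamma$, and the correction is nonnegative by Lemma V.3b).
2) If $-a_s$ leads, then $A_{s+2}$ has level $\Gamma$, and the correction is nonpositive by Lemma V.3b).
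3) Otherwise the level of $A_{s+2}$ has absolute value at most $\Gamma-8h/T$.

In each case the levels of $t^\pm$ lie in $[-\Gamma,\Gamma]$.

If $u=0$, all inner levels lie in $[-1,1]$. The outer levels are $\pm1\pm\langle\xi,w\rangle/\omega$, and $\langle\xi,w\rangle=(z_0+z_N)z_N>0$. ■

### C. The Run

*Proof of Theorem V.1:* We realize each move by one iteration. In each case we name a set $B^+$ of $p$ top candidates with levels at least $\Gamma$, and a set $B^-$ of $p$ bottom candidates with levels at most $-\Gamma$. In turning move $t$, these sets include $t^\pm$. By Lemma V.4, some sorted list begins with $B^+$ and ends with $B^-$. So Algorithm I.2 can select these sets, and $G\ge2\Gamma>2$. We then give the new values and a number $b$ for which (4) holds.

When $u\ne0$, let $A$ be the group $A_s$ with level $\Gamma$, and let $A'$ be the opposite group, which has level $-\Gamma$. Transferring $p\theta$ from $A$ to $A'$ moves $w$ by $h/T$ against the leading direction. After a plain or turning move, the level of $A$ is still positive and that of $A'$ is still negative.

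1) *Plain move, either half.* Let $B^+$ consist of $p$ nearly empty indexes of $A$, and $B^-$ of $p$ empty indexes of $A'$. The former become empty and the latter nearly empty. Take for $b$ the new level of $A'$.

2) *Turning move $t$, first half.* Here $A'=A_{s+2}$. Let $B^+$ consist of $p$ nearly empty indexes of $A$, which become empty. Let $B^-$ consist of $t^+$, $t^-$, the reservoir of $A'$, and $p-3$ empty indexes of $A'$. These $p-3$ indexes become nearly empty, the reservoir gains $3\theta$, and $t^\pm$ exchange their values. This produces (13). By Lemma V.4, all of $B^-$ now has one level, which we take as $b$.

3) *Turning move $t$, second half.* Here $A=A_{s+2}$. Let $B^-$ consist of $p$ nearly full indexes of $A'$, which become full. Let $B^+$ consist of $t^+$, $t^-$, the reservoir of $A$, and $p-3$ full indexes of $A$. These $p-3$ indexes become nearly full, the reservoir loses $3\theta$, and $t^\pm$ exchange their values back. This produces the negative of (13). All of $B^+$ now has one level, which we take as $b$.

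4) *Centering move.* Let $B^+$ consist of the reservoir and $p-1$ full indexes of $A$. Let $B^-$ consist of the reservoir and $p-1$ empty indexes of $A'$. Make $L$ of these full indexes nearly full and $L$ of these empty indexes nearly empty. Adjust the two reservoirs so that the total transfer from $A$ to $A'$ is $\|u\|_\infty/16$. All levels in $B$ become zero, so we take $b=0$.

5) *Final move.* Take $B^+$ from the outer group of level $\Gamma$, which has label $-1$. Take $B^-$ from the outer group of level $-\Gamma$, which has label $1$. In each of the two groups, include an index with the smallest $\alpha_i$ and raise that value by $\omega/2$. This adds $-\xi$ to $w$ in the first half and $\xi$ in the second. By the definition of $\omega$, all levels in $B$ become zero, so we take $b=0$.

We must check that the required indexes are always available. Call sides $4j,\ldots,4j+3$ a *revolution*. In a revolution, each group $A_s$ serves on one side as $A$ and on one side as $A'$. In the first half, the net effect of a revolution on each group is to make $3(2n-1)$ nearly empty indexes empty. In the second half the plain moves cancel, and the net effect is to make $3(2n-1)$ nearly full indexes full.

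Each half has $n$ revolutions, so each of these two losses amounts to $L$ per group. In the four centering moves of a period, each group serves once as $A$ and once as $A'$, which makes up both losses exactly. Thus all class sizes are restored after a period. During the period they differ from their initial values by at most $Tp+L\le(T+1)p$, so every class always has at least $p$ members.

The second half reverses the transfers between groups made in the first half. Hence the reservoirs are also restored after a period. Within a period each moves by at most $6N\theta+2(1/16+L\theta)<1$, so it stays free. The indexes $t^\pm$ stay free by (16).

Each period adds $\omega/2$ to the total of each outer group. During the first

$$R\equiv\left\lfloor\frac{\lfloor l/5\rfloor\,C}{2\omega}\right\rfloor=\Omega(lC)$$

periods, the average value in each outer group is therefore at most $3C/4$. Only a smallest value is ever raised, and $\omega/2<C/4$, so all outer values stay below $C$. Thus the indexes used in 5) are candidates of the required kind, and $R$ periods can be performed.

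Over one period the weight vector returns to its initial value and $e^T\alpha$ grows by $2\omega$, so $f$ decreases by exactly $2\omega$. During the first $\lfloor R/2\rfloor$ periods we therefore have $f-f^*\ge\omega R=\Omega(lC)$. These periods contain at least $8nT\lfloor R/2\rfloor=\Omega(\rho lC)$ iterations. This proves the theorem for $p\ge24$.

For $p<24$, take $h=1/2$ and $N=L=0$, and replace the $4n$ sides by side $0$ alone, made of $T$ plain moves. This side ends at $u=(1/2,-1/2)$, where we regard $a_0$ as leading and take $A=A_0$. The centering and final moves are as before, with $z_N=z_0=9$. There are no indexes $t^\pm$, so Lemmas V.2 and V.3 are not needed, while (14), (16), and Lemma V.4 still hold. The plain moves of the second half restore the class sizes changed in the first half. The rest of the argument is unchanged, and a period has at least $2T=\Omega(l)=\Omega(\rho)$ iterations. ■

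## VI. Extensions

The upper bound does not require a quadratic objective. Consider

$$\min\ f(\alpha)\qquad\text{subject to }\ y^T\alpha=\Delta,\quad0\le\alpha_i\le C,\quad i=1,\ldots,l,\tag{18}$$

where $y_i=\pm1$, the function $f$ is convex and differentiable on $R^l$, and there is more than one feasible point. Assume that for all $i,j$ and all $\alpha,\alpha'$ in the hyperplane $y^T\alpha=\Delta$,

$$\big|(g_i-g_j)(\alpha)-(g_i-g_j)(\alpha')\big|\le\tfrac12D^2\|\alpha-\alpha'\|_1.\tag{19}$$

*Theorem VI.1:* Under (19), Theorem IV.6 holds for (18).

*Proof:* Replace each level $g_i$ by $g_i-g_1$. This changes neither the algorithm nor $G$. The quadratic form of $f$ was used only in Lemma IV.1, so it suffices to prove that lemma again. The inequality $v_k\le D^2\mu_k$ follows directly from (19).

For (5) we use a standard argument for smooth convex functions (cf. [12, Theorem 2.1.5]). The convex function $\psi(\alpha)\equiv f(\alpha)-\nabla f(\alpha^{k+1})^T\alpha$ is minimized at $\alpha^{k+1}$. Let $i$ and $j$ index a largest and a smallest component of $g^k-g^{k+1}$. These components differ by at least $v_k$, because the first component is zero.

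Starting at $\alpha^k$ and ignoring the bounds, transfer an amount $x\ge0$ from $\beta_i$ to $\beta_j$. By (19), the derivative of $\psi$ with respect to $x$ is at most $-v_k+D^2x$. Integrating up to $x=v_k/D^2$ gives $\psi(\alpha^k)-\psi(\alpha^{k+1})\ge v_k^2/(2D^2)$. Together with (4), this is (5). ■

Condition (19) holds whenever the Hessian has entries $y_iy_j\langle\phi_i,\phi_j\rangle$, whatever the linear term. So Theorem VI.1 covers the one-class SVM. It also covers support vector regression in the form with $2l$ variables used in [7, Section V]. There each feature vector occurs twice, which leaves $D$ unchanged.

## VII. Conclusion and Discussion

Theorem IV.6 removes the assumption from Lin's convergence theorem and replaces its asymptotic conclusion by an iteration bound. The bound does not depend on the eigenvalues of $Q$, on the starting point, or on how ties are resolved. Theorem V.1 shows that its dependence on $l$ and $q$ is exact for $q\le l/260$. Some restriction on $q$ is unavoidable, since a working set that contains all indexes solves (1) in one iteration.

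The result also bears on the choice of $q$. Without a cache, updating the gradient takes one column of $Q$ for each variable changed, and in our construction every plain or turning move changes $q$ variables. In the range of Theorem V.1, and at fixed $D$ and $\tau$, the worst-case number of columns is thus of order

$$lC\cdot\min\{l\sqrt q,\ l^2/q\}.$$

This is largest at $q=l^{2/3}$, where it exceeds its value at $q=2$ by a factor of order $l^{1/3}$.

The lower bound is a worst-case statement. It uses a large $C$, a chosen starting point, repeated training vectors, and the freedom that Algorithms I.1 and I.2 leave in breaking ties and in choosing among subproblem solutions. We have not shown that it persists for runs started at zero, for a prescribed tie-breaking rule, or for bounded $C$. The upper bound holds in all of these cases.

## References

[1] E. Gladin and E. Ibodova, "Boundary geometry and global rates of cyclic coordinate descent for SVM duals," arXiv:2609.39240, 2026.

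[2] D. Hush and C. Scovel, "Polynomial-time decomposition algorithms for support vector machines," *Machine Learning*, vol. 51, pp. 51–71, 2003.

[3] T. Joachims, "Making large-scale SVM learning practical," in *Advances in Kernel Methods—Support Vector Learning*, B. Schölkopf, C. J. C. Burges, and A. J. Smola, Eds. Cambridge, MA: MIT Press, 1998.

[4] S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi, "Efficient greedy coordinate descent for composite problems," in *Proc. AISTATS*, 2019, pp. 2887–2896.

[5] S. S. Keerthi and E. G. Gilbert, "Convergence of a generalized SMO algorithm for SVM classifier design," *Machine Learning*, vol. 46, pp. 351–360, 2002.

[6] S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank–Wolfe optimization variants," in *Advances in Neural Information Processing Systems*, vol. 28, 2015.

[7] C.-J. Lin, "On the convergence of the decomposition method for support vector machines," *IEEE Trans. Neural Networks*, vol. 12, pp. 1288–1298, 2001.

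[8] C.-J. Lin, "Linear convergence of a decomposition method for support vector machines," National Taiwan Univ., Tech. Rep., 2001.

[9] C.-J. Lin, "Asymptotic convergence of an SMO algorithm without any assumptions," *IEEE Trans. Neural Networks*, vol. 13, pp. 248–250, 2002.

[10] N. List and H. U. Simon, "General polynomial time decomposition algorithms," *J. Machine Learning Res.*, vol. 8, pp. 303–321, 2007.

[11] N. List and H. U. Simon, "SVM-optimization and steepest-descent line search," in *Proc. COLT*, 2009.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Boston, MA: Kluwer, 2004.

[13] L. Palagi and M. Sciandrone, "On the convergence of a modified version of the SVM$^{\text{light}}$ algorithm," *Optimization Methods and Software*, vol. 20, 2005.

[14] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She, "Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm," arXiv:2307.01169, 2023.

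[15] N. Takahashi and T. Nishi, "Global convergence of decomposition learning methods for support vector machines," *IEEE Trans. Neural Networks*, vol. 17, pp. 1362–1369, 2006.

[16] P.-W. Wang and C.-J. Lin, "Iteration complexity of feasible descent methods for convex optimization," *J. Machine Learning Res.*, vol. 15, pp. 1523–1548, 2014.
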